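# Eliminating Traps During Heuristic Search with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search in generalized stochastic shortest path MDPs must remove *traps*, zero-reward regions whose inflated values survive Bellman backups. Planners find them by recomputing components of the explored graph, which can take quadratic total time. The known near-linear algorithms need the whole graph in advance.

We show that traps can be detected the moment they form, for any order of expansions and updates, provided that value estimates never increase. The total time is $O(W\log^5 W)$ in expectation, or $W^{1+o(1)}$ deterministically. Here $W$ counts generated transitions, action-value updates, and the transitions at a state each time its value changes. With a consistent heuristic and exact backups, the same bound covers the whole planner, including the choice of its next step.

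For an explored graph with $m$ transitions, it follows that all provable dead ends can be maintained in expected total time $O(m\log^5 m)$. Trap-free goal-probability bounds with one-sided residual $\epsilon$ can be maintained in expected total time $\tilde O(m/\epsilon)$. Arithmetic has unit cost throughout. We do not bound the number of updates needed for exact convergence.

## Introduction

Kolobov, Mausam, Weld, and Geffner (2011) extended heuristic search to generalized stochastic shortest path MDPs (GSSPs), a class that includes goal-probability maximization (MAXPROB). Their framework, FRET, alternates between Bellman backups and a pass of Tarjan's algorithm that finds traps. Its descendants in planning (Steinmetz, Hoffmann, and Buffet 2016) and its counterparts in verification (Brázdil et al. 2014; Křetínský and Meggendorfer 2020) also interrupt the search to analyze the explored graph.

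This analysis can cost far more than the search. Removing one trap can create the next, and a small trap can require a pass over everything explored so far. There are problems with $O(n)$ transitions on which each value changes at most once, yet FRET takes $\Omega(n^2)$ time.

For an MDP given in full, the difficulty has been resolved. All end components, and hence all potential traps, can be found in near-linear time (Chatterjee, Dvořák, Henzinger, and Svozil 2019). That algorithm starts from the complete graph and deletes edges, whereas heuristic search exists to avoid building the complete graph. The incremental algorithm of Chatterjee and Henzinger (2014) allows the graph to grow, but takes linear amortized time per insertion. Stanford and Veanes (2023) detect dead states of a growing graph in logarithmic amortized time, but allow no deletions.

A planner needs both kinds of change. Expansions add edges to its greedy graph, and falling values remove some edges and add others. For arbitrary insertions and deletions, polylogarithmic update and query time is impossible even for reachability between two fixed vertices, assuming the online matrix-vector conjecture (Henzinger et al. 2015).

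We show that the changes a planner makes are of a special kind, and that this kind can be handled efficiently. Our contributions are:

- We define traps for value functions that have not converged. They are the closed components of a graph in which only specially designated *open* vertices gain outgoing edges.
- We give a near-linear data structure for such graphs under arbitrary deletions. It yields immediate trap detection for any planner whose estimates never increase.
- For consistent heuristics and exact backups, we implement all of FRET, including its Find step, with polylogarithmic overhead.
- We derive bounds in terms of the explored graph alone for dead-end detection and for MAXPROB at a fixed residual.

## Background

**GSSPs.** An MDP has finite sets of states and actions, transition probabilities $\mathcal T(s,a,s')$, rewards $\mathcal R(s,a)$, a start state $s_0$, and terminal states with known values. A policy is *proper* at $s$ if it reaches a terminal state from $s$ with probability 1. In a GSSP, every policy has a finite expected sum of positive rewards. Hence no policy uses a positive-reward action in a recurrent class.

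$V^*(s)$ is the best expected reward of a policy proper at $s$. If there is none, $V^*(s)=-\infty$ and we call $s$ a *dead end*. Write

$$Q^V(s,a)=\mathcal R(s,a)+\sum_{s'}\mathcal T(s,a,s')V(s'),\qquad \mathscr BV(s)=\max_a Q^V(s,a),$$

where the sum ranges over outcomes of positive probability, and let $Q^*=Q^{V^*}$. We use two facts from Kolobov et al. (2011). First, $V^*=\mathscr BV^*$ at nonterminal states. Second, some stationary policy $\pi^*$ is proper and optimal wherever $V^*$ is finite.

In a MAXPROB MDP all rewards are zero and goals have value 1. Every nonterminal state also has an action that gives up, leading to a terminal state of value 0.

**Heuristic Search.** *Expanding* $s$ reveals its *transitions*, the triples $(s,a,s')$ with $\mathcal T(s,a,s')>0$. A generated nonterminal state that has not been expanded is a *fringe* state. New states receive values from a heuristic $h<+\infty$ that is exact at terminal states and *admissible*, meaning $h\ge V^*$. It is *consistent* if also $h\ge\mathscr Bh$ at nonterminal states.

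The *greedy graph* of $V$ consists of the transitions of actions that maximize $Q^V$. A strongly connected component (SCC) is *closed* if no edge leaves it. FRET runs backups to convergence, looks for closed nonterminal SCCs of the greedy graph, and lowers each to the best Q-value of an action that can leave it.

**Decremental SCCs.** We use the following results for a digraph with $k$ vertices and edges that undergoes only edge deletions. In both, a test of whether two vertices share an SCC takes constant time.

- The SCCs can be maintained without error in expected total time $O(k\log^4k)$, for every deletion sequence independent of the algorithm's random bits (Bernstein, Probst, and Wulff-Nilsen 2019).
- They can be maintained deterministically in total time $k^{1+o(1)}$ (van den Brand et al. 2024).

We also use dynamic trees, which support linking, cutting, and finding roots in a rooted forest in logarithmic amortized time (Sleator and Tarjan 1983).

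## Traps of Unconverged Value Functions

Consider a planner that stores a value $V(s)$ for each generated state and a value $q(s,a)$ for each action of an expanded state. These values are *admissible* if $V\ge V^*$ and $q\ge Q^*$. We do not require $q=Q^V$, so the planner may postpone or round its backups.

**Definition** A planner is *monotone* if each of its steps expands a state and initializes the new values, lowers one $q(s,a)$, or lowers $V$ on a set of nonterminal states.

**Definition** The *work* $W$ of a run is the sum of three counts:

- the states and transitions generated;
- the changes to $q$;
- for each change to some $V(s)$, one plus the number of generated transitions that begin or end at $s$.

Thus $W$ is the cost of generating the graph and of touching a state's neighbors whenever its value changes. It includes no graph analysis.

**Definition** The *width* of a transition $(s,a,s')$ is $\min\{q(s,a),V(s')\}$ if $\mathcal R(s,a)=0$, and $q(s,a)$ otherwise. The transition is *supporting* if its width is at least $V(s)$. A supporting transition is *flat* if $\mathcal R(s,a)=0$ and $V(s')=V(s)$. Otherwise it is an *anchor*.

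**Definition** A *trap* is a nonempty set $K$ of expanded states with finite values such that

- $K$ is strongly connected by flat transitions, or is a singleton; and
- every supporting transition from $K$ is flat and ends in $K$.

To *eliminate* $K$, set $V$ on $K$ to the largest width of a transition from $K$ that has nonzero reward or ends outside $K$. If there is none, use $-\infty$.

Widths adapt the widest-path bounds that Phalakarn et al. (2020) use for reachability objectives. The next lemma shows that our traps are safe to eliminate and agree with FRET's at convergence.

**Lemma 1.**

*(a) Eliminating a trap strictly lowers its value and preserves admissibility.*

*(b) Let $K$ be a set of expanded states on which $V=\mathscr BV$ is finite and $q=Q^V$. Then $K$ is a trap if and only if it is a closed SCC of the greedy graph. In that case $V$ is constant on $K$ and its greedy actions have zero reward.*

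*(c) If all rewards are zero and there is no trap, then every expanded state of finite value has a path of supporting transitions to an unexpanded state.*

*Proof.* (a) The transitions that determine the new value $\lambda$ are not supporting, so $\lambda$ is below the old value.

Suppose $v=\max_{s\in K}V^*(s)>\lambda$, and let $K^*\subseteq K$ contain the states attaining $v$. Take $s\in K^*$ and $a=\pi^*(s)$. Since $q(s,a)\ge v>\lambda$, the action has zero reward, and each of its outcomes $s'\notin K$ has $V^*(s')\le V(s')\le\lambda$. Outcomes in $K$ have $V^*\le v$, and the mean of $V^*$ over all outcomes is $v$. So all outcomes lie in $K^*$. Then $\pi^*$ never leaves $K^*$, which contradicts properness.

(b) Let $K$ be a trap with value $\lambda$. A greedy action in $K$ has Q-value $\lambda$. As $K$ has no anchors, the action has zero reward and no outcome of value above $\lambda$. All its outcomes therefore have value $\lambda$. The greedy transitions from $K$ are thus exactly its flat transitions, and $K$ is a closed SCC.

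Conversely, let $K$ be a closed SCC. Choosing uniformly among greedy actions gives an irreducible Markov chain on $K$, so none of these actions has positive reward. Averaging the equations $V(s)=Q^V(s,a)$ over the stationary distribution shows that their mean reward is zero. Hence each has zero reward. Then $V$ is harmonic for an irreducible chain, so it is constant on $K$. The supporting transitions from $K$ are exactly the greedy ones, and they are flat.

(c) Otherwise the supporting transitions have a closed SCC of expanded states with finite values. Since $V$ never decreases along these transitions, it is constant on the SCC, which is therefore a trap. □

## The Online FRET Framework

Our algorithms rest on the following graph problem.

**Definition** A *search graph* is a digraph, initially empty, whose vertices are *open* or *sealed*. An update creates an isolated open vertex, inserts an edge whose tail is open, seals an open vertex permanently, or deletes any edge. A *closed component* is a closed SCC consisting of sealed vertices. The query Sink$(v)$ returns an open vertex reachable from $v$ if one exists, and otherwise a closed component reachable from $v$.

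**Proposition** (Theorem 6 in the Running Time Proof section). *One can process $M$ updates and Sink queries, while keeping an explicit list of all closed components, in expected time $O(M\log^5M)$ or deterministic time $M^{1+o(1)}$. Operations may depend on earlier answers.*

**Theorem 2.** *For every monotone planner, the list of all traps can be kept current after every step in expected total time $O(W\log^5W)$, or deterministically in total time $W^{1+o(1)}$. The planner's steps may depend on this list.*

*Proof.* Represent each generated state by one *current copy* in a search graph. Copies of unexpanded states and of states with value $-\infty$ are open and have no outgoing edges. For every other state, the copy's outgoing edges represent the state's flat transitions, and the copy is sealed exactly when the state has no anchor. By definition, the traps are then the closed components consisting of current copies.

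We must maintain this graph by legal updates. Consider an expanded state $s$ during a period in which $V(s)$ is unchanged. Widths and successor values can only fall. So a transition from $s$ can change its type only in the direction

$$\text{anchor}\ \longrightarrow\ \text{flat}\ \longrightarrow\ \text{not supporting},$$

possibly skipping the middle type. Thus $s$ gains an edge only when it still had an anchor, so its copy is still open. It never gains an anchor, so a sealed copy never needs reopening.

When $V(s)$ falls, delete all edges at its copy, discard that copy, and create a new open one. No edge needs to be redirected from the old copy to the new one. Indeed, if a transition $(t,a,s)$ was flat and $V(t)$ has not changed, its width is now below $V(t)$. A flat transition from such a $t$ to the new copy must previously have been an anchor, so the copy of $t$ is open. If $V(t)$ changed in the same step, then $t$ has a new open copy too.

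After each step we create the new copies, perform the deletions, perform the insertions, and finally seal the copies that require it. An expansion is legal because the copy of a fringe state is open. With an anchor counter for each state, this takes $O(W)$ time and $O(W)$ graph updates. The proposition completes the proof. □

Theorem 2 leaves the choice of steps to the planner. That choice can be expensive too, because Find-and-Revise (Bonet and Geffner 2003) traverses the greedy graph to find a state that needs attention. Algorithm 1 replaces the traversal with a Sink query, using solved labels as in that work.

Call an action *tight* at $s$ if $Q^V(s,a)=V(s)>-\infty$. The algorithm's search graph has a copy of each unsolved state, and the copies of expanded states are sealed. Its edges are the transitions of tight actions between unsolved states.

**Algorithm 1** Online FRET

```
Input: a GSSP and a consistent, admissible heuristic h.
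New states get V = h. Terminal states are labeled solved.

1: while s0 is not solved and V(s0) > −∞ do
2:    K ← Sink(s0)
3:    if K is a fringe state then
4:       expand K
5:    else if a tight action in K has a solved outcome then
6:       label all states of K solved
7:    else if K = {s} and s has no tight action then
8:       V(s) ← BV(s)
9:    else
10:      set V on K to the best Q-value of an action
         that can leave K (−∞ if there is none)
11:   update the search graph
12: if V(s0) = −∞ then report that no proper policy exists
13: else return the uniform policy over tight actions
```

**Theorem 3.** *Let $h$ be consistent and admissible, and let backups be exact. Each iteration of Algorithm 1 expands, labels, or strictly lowers states reachable from $s_0$ by greedy actions. If the algorithm stops, its answer is correct, and any policy it returns is proper and optimal at $s_0$. Any prefix of the run with work $W$ takes expected time $O(W\log^5W)$, or deterministic time $W^{1+o(1)}$.*

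*Proof.* We maintain $V^*\le V\le h$, and $V\ge\mathscr BV$ at expanded states. Expansions preserve this because $h$ is consistent. Line 8 preserves it and lowers $V(s)$ strictly.

At line 10, every state of $K$ has a tight action, and all tight actions stay in $K$. By Lemma 1(b), $V$ is constant on $K$ and the tight actions connect $K$ with zero reward. So $V^*$ is constant on $K$ as well. If it is finite, $\pi^*$ uses some action that can leave $K$, which shows that the new value is admissible. No such action is tight, so the value falls strictly. Actions that stay in $K$ have nonpositive reward, because $V\ge\mathscr BV$ and $V$ is constant there. Thus $V\ge\mathscr BV$ still holds afterwards.

By induction on line 6, tight actions of solved states lead only to solved states, and every solved state has a tight path to a terminal state. Solved values never change. The returned policy is therefore proper, and its value is $V(s_0)\ge V^*(s_0)$. A report on line 12 is correct by admissibility.

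For the running time, note that $Q^V(s,a)\le V(s)$ always holds and Q-values only fall. After $s$ is expanded, an action can therefore become tight only when $V(s)$ falls. When that happens, every action with outcome $s$ at a state of unchanged value becomes non-tight. We delete all edges of those actions and replace the copy of $s$, as in Theorem 2. Line 6 requires only deletions.

The cost of inspecting $K$ is charged to its change of value, or to its labeling, which happens once per state. Each deletion is charged to the corresponding insertion. There are $O(W)$ graph operations in total, and the proposition applies. □

Like FRET with exact backups, Algorithm 1 need not stop on a cyclic problem. The last technical section gives two settings with finite work bounds.

**Example.** Let all rewards and heuristic values be zero, and let $g$ be a terminal state of value zero. Each of the states $x_1,\dots,x_n$ has a self-loop action. For $i>1$, a second action leads from $x_i$ to $g$ or $x_{i-1}$ with equal probability. The start state has one action to $g$ and one to $x_n$.

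Initially $\{x_1\}$ is the only trap. Eliminating $\{x_i\}$ turns $\{x_{i+1}\}$ into a trap. FRET makes $n$ passes over greedy graphs of average size $\Theta(n)$, although $W=O(n)$. Algorithm 1 takes expected time $O(n\log^5n)$.

## Running Time Proof

We now prove the proposition. The construction uses distance labels in the manner of Even and Shiloach (1981). From Bernstein, Probst, and Wulff-Nilsen (2019) it takes the idea of a hierarchy in which distance counts only a geometrically shrinking set of separators. The new ingredient is to measure distance *to the levels below*, with the open vertices at the bottom. Sealing a vertex can only increase such distances. Vertices that get too far move up in batches, and no batch ever gains an internal edge.

Assume that $M$ is known. Otherwise, double a guess and replay the updates whenever it is exceeded. Edges with open tails affect no answer, so we hold them aside until their tails are sealed.

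**Lemma 4.** *A decremental SCC structure on a graph of size $k$ can list all but one of the pieces whenever an SCC splits. The additional total time is $O(k\log k)$, and each vertex is listed $O(\log k)$ times.*

*Proof.* Suppose that deleting $(u,v)$ splits $X$. Start with $u$ and $v$ as seeds. Discard a seed if its piece has been listed or if it is found to share a piece with another seed.

Given two seeds in different pieces, search both pieces at equal speed, using SCC tests to stay inside them. Measure speed in vertices plus incident edges. List the piece that finishes first, keep the other seed, and add the listed piece's in- and out-neighbors in $X$ as seeds. Stop when one seed remains, and let $Z$ be its piece.

Any piece $P\ne Z$ is still reachable from $v$ within $X$, and still reaches $u$ within $X$. One of these two paths avoids $Z$, since otherwise $P=Z$. The pieces along that path are listed successively, so $P$ is listed.

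Each search costs time proportional to the size of the listed piece, which is at most half the size of $X$. Both bounds follow. □

**Levels and blocks.** Let $L=\lfloor\log_2M\rfloor+2$. Open vertices have level 0, and sealed vertices have levels in $\{1,\dots,L\}$. A vertex rises one level at a time, as a member of a *batch*. On its arrival, its outgoing edges are classified afresh as marked or unmarked:

- A newly sealed vertex forms a singleton batch at level 1. All its outgoing edges are marked.
- When a batch $U$ moves from level $i\ge1$ to level $i+1$, an edge from $U$ is marked exactly if its head is outside $U$ and has level at most $i$.

Marked edges have length 1, and unmarked edges have length 0.

For each batch we start a decremental SCC structure on the subgraph it induces. We call its SCCs *blocks*. Vertices will leave a level only in whole blocks, which does not alter the remaining blocks. Only deletions inside a current block need to be passed to its structure.

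An unmarked edge either stays within a batch or points to a vertex that reached the tail's level earlier. Consequently:

**(P1)** Every edge to a lower level is marked. The unmarked edges between distinct blocks of one level form an acyclic graph.

**Labels.** Each block at a level $i$ with $1\le i<L$ has an integer label. The label is 0 on arrival, and the pieces of a split block inherit it. Define $d_i(v)$ to be 0 below level $i$, the label of $v$'s block at level $i$, and $\infty$ above level $i$. We maintain:

**(P2)** For every edge $(u,v)$ with $u$ at level $i<L$, $\;d_i(u)\le\text{length}(u,v)+d_i(v)$.

A *guide* of a block is an edge that leaves it and satisfies (P2) with equality. At level $L$, every edge leaving a block counts as a guide.

After each update, repeat the following while some block below level $L$ has no guide. Increase its label by one. If the label reaches $L+1$, *promote* a set containing the block, as described next.

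An increment preserves (P2), since all edges leaving the block had slack at least one. Splits and deletions preserve it too. When a batch moves up from level $i$, it keeps $d_{i+1}=0$, its $d_i$ can only rise, and its other $d$-values are unchanged. So sealing and promotion also preserve (P2).

**Promotion.** Let $v$ have level $i$ and label $L+1$. Let $B_j$ be the set of vertices at distance at most $j$ from $v$ within level $i$. Each $B_j$ is a union of blocks. Let $\mu_j$ count the marked edges with tails in $B_j$, and put $B_{-1}=\emptyset$ and $\mu_{-1}=0$. Find the first $j\ge0$ with

$$\mu_j\le2\mu_{j-1},\tag{1}$$

and move $B_j$ to level $i+1$ as a batch.

**Lemma 5.** *Promotion is always possible, and no edge is ever marked at level $L$.*

*Proof.* If (1) failed for $j=0,\dots,L-1$, we would have $\mu_{L-1}\ge2^{L-1}>M$. So it holds for some $j\le L-1$.

By (P2), every label in $B_j$ is at least $L+1-j\ge2$. Again by (P2), no edge goes from $B_j$ to a lower level. An edge from $B_j$ to the rest of level $i$ must be marked and must have its tail outside $B_{j-1}$. The promotion therefore marks at most $\mu_j-\mu_{j-1}\le\mu_j/2$ edges at level $i+1$.

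The $\mu_j$ edges counted here leave level $i$ permanently. So, over the whole run, at most half as many edges are marked at level $i+1$ as at level $i$. At level $L$ the number is at most $M/2^{L-1}<1$. □

**Theorem 6.** *A search graph, the list of its closed components, and Sink queries can be maintained over $M$ adaptively chosen operations in expected time $O(M\log^5M)$, or deterministically in time $M^{1+o(1)}$. All answers are correct.*

*Proof.* *Correctness.* The loop after an update ends, because labels and levels are bounded. At that point every block below level $L$ has a guide.

Follow guides from such a block. They never lead to a higher level. While they stay at one level, labels do not increase, and they decrease on marked edges. By (P1), no block is repeated. So the path reaches a lower level and, by induction, an open vertex.

By Lemma 5 and (P1), no edge leaves level $L$, and its blocks form an acyclic graph. Thus level $L$ contains exactly the vertices that cannot reach an open vertex, and its blocks are SCCs of the whole graph. The closed components are precisely the level-$L$ blocks without a guide. We keep these in a list.

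For Sink queries, make each sealed vertex point to a node for its block, and make each block with a guide point to the head of one guide. By the argument above, these pointers form a forest. The root above $v$ is a correct answer to Sink$(v)$.

*Time.* Store the guides of each block in a linked list. At each level, a vertex arrives once, leaves at most once, and has its label increased at most $L+1$ times. By Lemma 4 it moves to a new block $O(\log M)$ times; the unlisted piece of a split keeps the old block's record. After each such event we rescan the vertex's incident edges. A promotion's breadth-first search scans only edges whose tails it promotes. Over all levels, this takes $O(M\log^2M)$ time.

The same bound covers the number of pointer changes. We apply them to dynamic trees after each update has been fully processed, with all cuts before all links. This and the queries take $O(M\log^3M)$ time.

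Each vertex belongs to at most one batch per level. So the decremental SCC structures of a level have total initial size $O(M)$. Over $L$ levels they take expected time $O(M\log^5M)$, or deterministic time $M^{1+o(1)}$.

*Adaptivity.* We consult the SCC structures only through tests whose answers are determined by the graph. All our other choices are deterministic. Once the user's own random choices are fixed, every deletion sequence passed to these structures is therefore independent of their random bits, as the cited bound requires. □

## Online FRET and Particular MDP Classes

We now bound the work in terms of $m$, the number of explored transitions.

**Dead Ends.** Call an expanded state a *provable dead end* if it has no proper policy even when all fringe states are made terminal. Detecting these states is the qualitative part of solving a GSSP, and it also underlies strong cyclic planning.

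**Theorem 7.** *For any order of expansions, chosen adaptively or not, the exact set of provable dead ends can be maintained after every expansion in expected total time $O(m\log^5m)$, or deterministically in total time $m^{1+o(1)}$. Within the same bounds, Algorithm 1 finds a proper policy for $s_0$ or reports that none exists.*

*Proof.* Replace all rewards, terminal values, and heuristic values by zero. Keep $q=Q^V$, and after each expansion eliminate traps until none remains. All values lie in $\{0,-\infty\}$, so each changes at most once and $W=O(m)$. Theorem 2 gives the time bound.

Consider a moment with no traps. All steps so far are also valid in the MDP whose current fringe states are terminal. By Lemma 1(a) for that MDP, states of value $-\infty$ are provable dead ends.

Conversely, by Lemma 1(c), each expanded state of value zero has a supporting path to an unexpanded state. Choose the first action of a shortest such path. It has Q-value zero, so all its outcomes have value zero. The resulting policy leaves the expanded states with probability 1.

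For the last claim, the zero heuristic is consistent. Each state is expanded, lowered, and labeled at most once, so Algorithm 1 stops with $W=O(m)$. Theorem 3 applies. □

**MAXPROB MDPs.** Fix $\epsilon=1/r$ for a positive integer $r$. Take any admissible heuristic with values in $[0,1]$, consistent or not, and round it up to multiples of $\epsilon$. Let $U$ be the optimal value function of the explored MDP when fringe states are terminal and have these heuristic values.

**Theorem 8.** *For any order of expansions in a MAXPROB MDP, one can maintain an admissible $V$ with the following property. After every expansion, there is a policy $\pi$ that leaves the expanded states with probability 1 and satisfies, at each expanded state $s$,*

$$V(s)\le Q^V(s,\pi(s))+\epsilon\qquad\text{and}\qquad V(s)\le U(s)+\epsilon N_\pi(s).$$

*Here $N_\pi(s)$ is the expected number of actions, taken before leaving, whose outcomes do not all have the same $V$-value. The expected total time is $O(rm\log^5(rm))$, and the deterministic total time is $(rm)^{1+o(1)}$.*

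*Proof.* Keep $q$ equal to $Q^V$ rounded up to a multiple of $\epsilon$. After each expansion, eliminate traps until none remains. Admissibility follows from Lemma 1(a).

The give-up action keeps values nonnegative, so they lie in $\{0,\epsilon,\dots,1\}$. Each $V(s)$ changes at most $r$ times, and each change updates $Q^V$ in constant time per incoming transition. Thus $W=O(rm)$, and Theorem 2 gives the time bound.

Using Lemma 1(c), let $\pi(s)$ be the first action of a shortest supporting path to an unexpanded state. Then $\pi$ leaves the expanded states with probability 1, and

$$V(s)\le q(s,\pi(s))\le Q^V(s,\pi(s))+\epsilon.$$

If all outcomes of $\pi(s)$ have the same value, no rounding occurs and the $\epsilon$ can be dropped. Summing along the execution of $\pi$ bounds $V(s)$ by the expected value on leaving plus $\epsilon N_\pi(s)$. That expected value is at most $U(s)$. □

Rounded backups alone take $O(rm)$ time but give no such guarantee. They leave the value 1 in place on any goal-free loop that the heuristic rates at 1.

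## Conclusion

The graph that determines a monotone planner's traps gains edges only at open vertices, provided that each change of value is represented by a fresh vertex. This makes it possible to detect every trap immediately, with polylogarithmic expected overhead and no advance knowledge of the MDP. For consistent heuristics and exact backups, the same data structure also replaces the traversals of Find-and-Revise.

The results have three limitations. They do not bound the number of updates needed for exact convergence in general. Outside Algorithm 1, they do not include the planner's cost of choosing which state to expand. Finally, the bounds are amortized and asymptotic, and we report no experiments. It remains open whether the logarithmic factors can be reduced, and whether the Find step can be made equally cheap under rounded backups.
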